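# TRADING OBSERVED NODES FOR TIME: THE SAMPLE COMPLEXITY OF COMMUNITY INFERENCE WITH HIDDEN NODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing guarantees for community inference with hidden nodes need a graph filter that almost removes the uninformative graph frequencies. We show that any fixed spectral gap is enough when the signals are consecutive states of a network process, and we determine how long the process must be watched. If $n$ of the $N$ nodes are observed, the minimax number of samples is, up to constant factors,
$$m^\star\asymp N\,(N/n)^{1/\omega},$$
for all $n$ between a constant and a constant fraction of $N$. Here $\omega$ is the harmonic measure of the unit circle, seen from the weakest community eigenvalue, in the disc slit along the uninformative spectrum. A polynomial-time method attains this rate without knowing the filter or the excitation covariance. The same exponent is optimal for the Gaussian block model. In that model, two observed nodes suffice everywhere above the Kesten–Stigum threshold.

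***Index Terms*—** community inference, hidden nodes, graph signal processing, sample complexity, harmonic measure

## 1. INTRODUCTION

In a large social or biological network, the edges are seldom known and only a few nodes can be monitored. One may still hope to learn which monitored nodes belong together, since communities are a much coarser object than the edge set.

Wai, Eldar, Ozdaglar and Scaglione [1, 2] posed this problem, extending blind community detection [3, 4] to hidden nodes. They cluster the principal components of the observed covariance matrix. The error bound in [1] contains a term proportional to the low-pass ratio $\eta$ of the filter, and more samples do not reduce this term. It remained open whether a small $\eta$ is needed, how few nodes suffice, and how many samples the hidden nodes cost.

Time series have been used for related tasks. Chevallier and Ost [5] recover communities from a trajectory of all nodes. The methods surveyed in [6] use lagged covariances to find the edges among the observed nodes, but a small random set of nodes in a sparse graph may span no edges. Dynamical sampling [7] exchanges sensors for time when the evolution operator is known, and [8] estimates Laplacian eigenvalues from a few nodes. To our knowledge, the optimal exchange rate between nodes and time for community inference was not known.

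This paper determines that rate. Our contributions are three-fold. First, we recover the spectral embedding of the observed nodes from $O(N(N/n)^{1/\omega})$ samples, on any graph with a spectral gap and delocalized community eigenvectors. Second, we prove that every estimator needs this many samples, and that covariance-based methods fail with any number of samples when the gap is fixed and $n/N$ is small. Third, we show that the exponent is also exact for a standard random model.

Several ideas are borrowed. Pairing a linear estimator with a dual lower bound, and evaluating both by complex analysis, follows [9, 10]. Harmonic measure is the classical stability exponent of analytic continuation [11]. Our pruning step adapts the filtering technique of robust statistics [12].

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $s_j(\cdot)$ for the $j$th largest singular value, and TV for total variation distance. $T_j$ and $U_j$ are the Chebyshev polynomials. A GOE matrix is symmetric, with independent centered Gaussian entries of variance $1/N$ off the diagonal and $2/N$ on it. Constants $c,C>0$ never depend on $N,n,m$.

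## 2. SYSTEM MODEL

Let $H=V\mathrm{Diag}(h)V^\top$ be a symmetric $N\times N$ matrix, and let $V_K$ hold the first $K$ columns of the orthogonal matrix $V$. The main example is a filter of a graph Laplacian $L$, such as the diffusion $H=\beta I-L$, where $V_K$ holds the $K$ lowest eigenvectors of $L$. The rows $\xi_1,\dots,\xi_N$ of $\Xi:=\sqrt N V_K$ form the *spectral embedding*. It is the input that spectral clustering would use if the graph were known.

A uniformly random set $S$ of $n$ nodes is observed. The data are $m$ consecutive samples of the stationary process
$$\bar y_{t+1}=H\bar y_t+x_t,\qquad y_t=[\bar y_t]_S+w_t, \tag{1}$$
where the excitations $x_t\sim\mathcal N(0,C_x)$ and noises $w_t\sim\mathcal N(0,C_w)$ are all independent. This differs from [1], where each sample is a fresh response of the filter. Let $\Sigma$ be the covariance of $\bar y_t$, so that $\Sigma=H\Sigma H+C_x$. The lagged covariances are
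$$\Gamma_t:=\mathbb E[y_ty_0^\top]=(H^t\Sigma)_{SS}$$
for $t\ge1$, and also for $t=0$ if $C_w=0$.

Fix $K$, $\kappa\ge4$, and $-1<a<b<\mu\le\beta<1$ with $\mu>0$. Constants may depend on these parameters.

**Definition 1.** *The model is* admissible *if $h_1,\dots,h_K\in[\mu,\beta]$, all other $h_i$ lie in $[a,b]$, and*
$$\|C_x\|,\|C_w\|\le\kappa,\qquad V_K^\top C_xV_K\succeq\kappa^{-1}I,\qquad \tfrac1N\textstyle\sum_i|\xi_i|^4\le\kappa .$$
*It is a* two-block model *if in addition $K=2$ and $\Xi=(\mathbf 1\ \ \sigma)$ for a balanced $\sigma\in\{\pm1\}^N$.*

We call $[a,b]$ the *bulk*. The ratio $b/\mu$ may be any constant below one, and $C_x$ may be singular.

An estimator declares, for each pair of observed nodes, whether they share a community. Its *error* is the expected fraction of wrong declarations, so coin flipping has error $1/2$. We study two tasks.

**T1.** *(Arbitrary graphs.)* Infer the embedding and the communities of $S$ in every admissible model, without knowing $H$, $C_x$ or $C_w$.

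**T2.** *(Random graphs.)* Infer the communities of $S$ in the Gaussian block model [13],
$$H=\frac r2\Big(\frac\theta N\sigma\sigma^\top+Z\Big),\qquad C_x=I,\quad C_w=0, \tag{2}$$
where $\sigma$ is uniform on $\{\pm1\}^N$ and $Z$ is GOE. On the rare event $\|H\|\ge1$, the data are set to zero.

## 3. TRADING OBSERVED NODES FOR TIME

For a polynomial $\phi(z)=\sum_{j\ge1}\phi_jz^j$, we have
$$\textstyle\sum_j\phi_j\Gamma_j=(\phi(H)\Sigma)_{SS}.$$
Thus filtering the observed signals in time applies a graph filter to the whole network, hidden nodes included. We want $\phi$ to be small on $[a,b]$ and large at $\mu$. The price is sampling noise, which grows with the size of $\phi$ on the unit circle.

Let $\omega\in(0,1)$ be the probability that planar Brownian motion started at $\mu$ reaches the unit circle before $[a,b]$. Explicitly,
$$\omega=\frac{\mathcal I(\mu)}{\mathcal I(1)},\qquad \mathcal I(x)=\int_b^x\frac{d\lambda}{\sqrt{(\lambda-a)(\lambda-b)(1-a\lambda)(1-b\lambda)}}. \tag{3}$$

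We use some classical facts on conformal maps [14]. The unit disc minus $[a,b]$ is mapped onto an annulus $1<|w|<R$ by a unique conformal map $\psi$ with $\psi(1)=R$. Since $\log|\psi|/\log R$ is the harmonic measure of the circle,
$$\zeta:=\psi(\mu)=R^\omega .$$
The values of $\psi$ on the two sides of the slit are conjugate and have modulus one. Hence $f=(\psi+1/\psi)/2$ is analytic across the slit. It maps the disc conformally onto an ellipse with foci $\pm1$, sends $[a,b]$ to $[-1,1]$, and extends analytically beyond the closed disc. Moreover, $T_k\circ f=(\psi^k+\psi^{-k})/2$.

### 3.1. Inference on Arbitrary Graphs [cf. T1]

Let $k$ be the largest integer with $R^{2k}\le m/N$. Let $p_k$ be the first Taylor polynomial of $T_k\circ f$ that is within $1/2$ of it on the closed disc, and put $\phi(z)=2\zeta^{-k}z\,p_k(z)$. For a small constant $\delta>0$, the method is as follows.

1. Choose a random set $S_0\subset S$ of size $n_0=\lceil\delta n\rceil$, and let $S_1=S\setminus S_0$.
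2. With $m'=m-\deg\phi$, form
$$X=\frac N{m'}\sum_{t=1}^{m'}\Big(\sum_j\phi_j[y_{t+j}]_{S_1}\Big)[y_t]_{S_0}^\top . \tag{4}$$
3. Repeat $4(K+1)n_0$ times: compute the top $K+1$ left singular vectors of the current matrix, and delete one row. Each row is chosen with probability proportional to the sum of its squared entries in these vectors.
4. Let $\widehat U$ hold the top $K$ left singular vectors of the remaining matrix. Output the rows of $\sqrt n\,\widehat U$ as $\hat\xi_i$, and set $\hat\xi_i=0$ for the other nodes of $S$.

The scale of $\phi$ does not affect the output, so the method needs only $N$, $K$ and $[a,b]$. Step 3 handles unusually strong correlations, such as those between observed nodes that happen to be neighbors.

**Theorem 1.** *For every $\varepsilon>0$ there are $\delta,C$ such that, in every admissible model with $n\ge C$ and $m\ge N$, with probability at least $1-\varepsilon$,*
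$$\min_{O^\top O=I}\ \frac1n\sum_{i\in S}|\hat\xi_i-O\xi_i|^2\le\varepsilon+C\,\frac Nn\Big(\frac Nm\Big)^{\omega}. \tag{5}$$

The graph need not be random, and the required number of observed nodes does not grow with $N$.

Suppose that $V_K$ spans the indicators of $K$ communities. Then the $\xi_i$ take $K$ values at mutual distance at least $\sqrt2$. Declare $i,j$ to be together when $|\hat\xi_i-\hat\xi_j|\le1/2$. By Markov's inequality, the fraction of wrong pairs is at most $32$ times the left side of (5).

### 3.2. A Matching Converse [cf. T1]

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there is $c>0$ such that the following holds for even $N$, $2\le n\le cN$ and $m\le cN(N/n)^{1/\omega}$.*

*(a) Every estimator has error at least $1/2-\varepsilon$ on some two-block model in which $C_x=I$, $C_w=0$, and $H$ is a polynomial in the Laplacian of a graph with nonnegative weights.*

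*(b) If $n^2\log N\le cN$, the same holds for a first-order diffusion $H=\beta I-L$ on such a graph, with $\|C_x-I\|\le\varepsilon$.*

*(c) The conclusion of (a) also holds for estimators that receive, in place of samples, the exact matrices $\Gamma_t$ for $0\le t\le c\log(N/n)$.*

Theorems 1 and 2 give our main result.

**Corollary 1.** *Fix $\varepsilon\in(0,1/2)$. Let $m^\star$ be the least $m$ for which some estimator has error at most $\varepsilon$ on all two-block models. Then, uniformly over $C\le n\le cN$,*
$$c\,N(N/n)^{1/\omega}\le m^\star\le C\,N(N/n)^{1/\omega}.$$

For example, take $[a,b]=[-\frac12,\frac12]$ and constant $n$. For $\mu=0.8$, (3) gives $\omega\approx0.78$, and $m^\star$ is about $N^{2.3}$. For $\mu=0.55$, it gives $\omega\approx0.33$, and $m^\star$ is about $N^{4}$.

Part (c) explains the role of $\eta\approx0$ in [1]. Independent snapshots $[H^Mx]_S$ with white Gaussian $x$ have covariance $\Gamma_{2M}-\Gamma_{2M+2}$. For fixed $M$ and $n/N\to0$, no number of such snapshots beats guessing in the worst case.

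### 3.3. The Gaussian Block Model [cf. T2]

In (2), the Kesten–Stigum threshold is $\theta=1$. For $\theta<1$, the error tends to $1/2$ even when $H$ is known [13].

**Theorem 3.** *Fix $\varepsilon>0$, $r>0$ and $\theta>1$ with $\mu:=\frac r2(\theta+\theta^{-1})<1$. Define $\omega$ by (3) with $[a,b]=[-r,r]$. Let $N\to\infty$ with $2\le n\le N^{1-\varepsilon}$.*

*(a) If $m\ge N^{1+\varepsilon}(N/n)^{1/\omega}$, a polynomial-time estimator has error tending to $2p(1-p)<1/2$, where $p=\mathbb P\big(\mathcal N(0,1)>\sqrt{\theta^2-1}\big)$.*

*(b) If $m\le N^{1-\varepsilon}(N/n)^{1/\omega}$, the error of every estimator tends to $1/2$.*

The limit in (a) equals the error of clustering by the signs of the top eigenvector of $H$. Hiding all but two nodes therefore does not move the threshold. Its cost appears in the exponent $1/\omega$, which grows like $1/(\theta-1)$ as $\theta\downarrow1$.

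### 3.4. Computation Complexity

The filter has degree $O(\log m)$. Given its coefficients, forming (4) takes $O(mn\log m+mn^2)$ operations. Steps 3 and 4 use $O(n)$ singular value decompositions of matrices of size at most $n\times n$. No hidden state or edge is estimated.

## 4. CONCLUSION

Observed nodes can be exchanged for observation time, down to a constant number of nodes, and harmonic measure gives the optimal rate of exchange. The converse results are minimax or concern Gaussian weights. Particular sparse graph ensembles may allow faster inference, and the exact exponent for block models with Bernoulli edges remains open.

## 5. APPENDIX: PROOFS

### 5.1. Three Lemmas

**Lemma 1.** *The polynomial $\phi$ has degree at most $C(k+1)$. It satisfies $|\phi|\le3\zeta^{-k}$ on $[a,b]$, $|\phi|\le3(R/\zeta)^k$ on the unit circle, and $\phi\ge\mu/2$ on $[\mu,\beta]$.*

*Proof.* The function $T_k\circ f$ is bounded by $C^k$ on a fixed disc of radius greater than one, so Cauchy's estimates give the degree bound. Its modulus is at most $1$ on $[a,b]$ and at most $R^k$ on the circle. On $[\mu,\beta]$ it is at least $\max(1,\zeta^k/2)$. ∎

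The next lemma is dual to Lemma 1. It imitates an eigenvalue at $\mu$ by signed weights on the bulk. Put $g_t(\lambda)=\lambda^t/(1-\lambda^2)$, so that $\Gamma_t=g_t(H)_{SS}$ when $C_x=I$ and $C_w=0$.

**Lemma 2.** *For each $k\ge1$ there are an odd $\ell\in[3,Ck]$ and real weights $\gamma_1,\dots,\gamma_\ell$, with $\gamma_i=\gamma_{\ell-i}$ for $i<\ell$, such that the following holds. With*
$$\lambda_i=\tfrac{a+b}2+\tfrac{b-a}2\cos\tfrac{2\pi i}\ell,\qquad d_t=g_t(\mu)-\textstyle\sum_i\gamma_ig_t(\lambda_i),$$
*we have*
$$\sum_i\gamma_i=1,\qquad \ell\sum_i\gamma_i^2\le C\zeta^{2k},\qquad \sum_{t\ge0}d_t^2\le C(\zeta/R)^{2k}.$$
*The constants are locally uniform in $\mu$.*

*Proof.* Let $\alpha$ be the arcsine law on $[a,b]$, and let $\alpha_f$ be the pull-back under $f$ of the arcsine law on $[-1,1]$. Since $f'>0$ on $[a,b]$, the density $d\alpha_f/d\alpha$ is bounded. Define
$$d\nu=\Big(1+2\sum_{1\le j<k}T_j(f(\mu))\,T_j\circ f\Big)d\alpha_f .$$
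Then $|d\nu/d\alpha|\le C\zeta^k$.

For a polynomial $P$, write the Chebyshev expansion of $P\circ f^{-1}$ in the ellipse as $P=\sum_jP_j\,T_j\circ f$. The Laurent coefficient formula on $|w|=R$ gives $|P_j|\le CR^{-j}\|P\|_2$, where $\|P\|_2$ is the $L^2$ norm on the unit circle. By orthogonality,
$$\Big|P(\mu)-\int P\,d\nu\Big|=\Big|\sum_{j\ge k}P_jT_j(f(\mu))\Big|\le C(\zeta/R)^k\|P\|_2 .$$
Monomials are orthonormal on the circle, so $\sum_t(\mu^t-\int\lambda^td\nu)^2\le C(\zeta/R)^{2k}$.

We now discretize $\nu$. Let $q$ be the projection of $d\nu/d\alpha$ in $L^2(\alpha)$ onto polynomials of degree at most $J$. Put $\ell=2J+1$ and $\tilde\gamma_i=q(\lambda_i)/\ell$. Averaging over the $\lambda_i$ integrates polynomials of degree at most $2J$ exactly against $\alpha$. Hence $\ell\sum\tilde\gamma_i^2\le C\zeta^{2k}$, and the weights reproduce the moments of $\nu$ up to order $J$.

For $t>J$, the $t$th moments differ by at most $C\zeta^k\max(|a|,|b|)^t$. So for $J$ a large multiple of $k$, the numbers $e_t=\mu^t-\sum\tilde\gamma_i\lambda_i^t$ satisfy $e_0=0$ and $\sum e_t^2\le C(\zeta/R)^{2k}$. Finally, set
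$$\gamma_i=\frac{\tilde\gamma_i(1-\lambda_i^2)-e_2/\ell}{1-\mu^2}.$$
These weights sum to one, and $(1-\mu^2)d_t=e_t+e_2\ell^{-1}\sum_ig_t(\lambda_i)$. The bounds follow. ∎

**Lemma 3.** *Consider two stable models with $C_x\succeq I/2$ and $C_w=0$, and lagged covariances $\Gamma_t,\Gamma'_t$. The laws of their data satisfy $\mathrm{TV}^2\le Cm\sum_{t\ge0}\|\Gamma_t-\Gamma'_t\|_F^2$.*

*Proof.* Both spectral densities are at least $I/8$. Hence so are the $mn\times mn$ data covariances $A$ and $A'$. The symmetrized Kullback–Leibler divergence is
$$\tfrac12\mathrm{Tr}\big(A^{-1}(A'-A)A'^{-1}(A'-A)\big)\le32\|A'-A\|_F^2\le64m\textstyle\sum_t\|\Gamma_t-\Gamma_t'\|_F^2 .$$
Apply Pinsker's inequality. ∎

### 5.2. Proof of Theorem 1

Take $\delta$ small and then $n$ large, so that $m'\ge m/2$. Put $s=\sqrt N\zeta^{-k}$. Since $\phi(0)=0$, the mean of $X$ given $S_0,S_1$ is $\Xi_{S_1}M+Z$, where
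$$M=\sqrt N\,\mathrm{Diag}(\phi(h_1),\dots,\phi(h_K))\,(V_K^\top\Sigma)_{\cdot,S_0},\qquad Z=NB_{S_1S_0},$$
and $B=\phi(H)(I-V_KV_K^\top)\Sigma$. By Lemma 1, $\|B\|\le C\zeta^{-k}$.

*Step 1: sampling noise.* The process $y_t$ has bounded spectral density. By Lemma 1, for unit vectors $u,u'$, the variable $(m'/N)u^\top Xu'$ is a quadratic form in standard Gaussians whose matrix has rank at most $m$ and norm at most $C(R/\zeta)^k$. The Hanson–Wright inequality and a net argument [15] give, with probability $1-2e^{-n}$,
$$\|X-\Xi_{S_1}M-Z\|\le CN(R/\zeta)^k\sqrt{n/m}\le C\sqrt n\,s. \tag{6}$$

*Step 2: the bulk.* Given $S_0$, the rows $Z_i$ are sampled without replacement from a population whose second-moment matrix is at most $\frac{N^2\|B\|^2}{N-n_0}I\preceq Cs^2I$. Sampling with replacement can only increase the expectation of a convex function of a sum [16]. Symmetrization and contraction [15] therefore give
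$$\mathbb E\|Z\|_{2\to1}:=\mathbb E\sup_{|u|=1}\sum_i|Z_i\cdot u|\le Cns+C\sqrt{nn_0}\,s\le Cns .$$
Grothendieck–Pietsch factorization [17] provides a probability vector $(\pi_i)$ with
$$\textstyle\sum_i(Z_i\cdot u)^2/\pi_i\le2\|Z\|_{2\to1}^2|u|^2\quad\text{for all }u.$$
Call row $i$ *bad* if $\pi_i>1/n_0$. There are fewer than $n_0$ bad rows, and the good rows of $Z$ form a matrix of norm at most $\sqrt{2/n_0}\,\|Z\|_{2\to1}$.

Let $\Pi$ be the projection onto the row space of $M$. It depends only on $S_0$, so $\mathbb E\|Z\Pi\|_F^2\le Cns^2$. Put $W=X-\Xi_{S_1}M$. By (6) and Markov's inequality, with probability at least $1-\delta$,
$$\|W_{\rm good}\|\le\tau,\qquad\|W\Pi\|_F\le\tau,\qquad\tau:=C_\delta\sqrt n\,s. \tag{7}$$

*Step 3: pruning.* Assume (7), and let $\mathcal R$ be the current set of rows. Suppose $s_{K+1}(X_{\mathcal R})>2\tau$. The span of the top $K+1$ right singular vectors contains a unit vector $u$ with $Mu=0$. Then $|X_{\mathcal R}u|>2\tau$, while the good coordinates of $X_{\mathcal R}u$ have norm at most $\tau$.

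Thus the top left singular space contains a unit vector with at least $3/4$ of its squared norm on bad rows. The next deletion hits a bad row with probability at least $3/(4K+4)$.

Deleting rows never increases $s_{K+1}$. If $s_{K+1}>2\tau$ at the end, then all $4(K+1)n_0$ deletions had at least this success probability, and yet fewer than $n_0$ succeeded. By Chernoff's bound, this has probability at most $e^{-2n_0/3}$.

*Step 4: the signal.* Let $\eta_j=\sqrt NV_K^\top\Sigma e_j$. Over all nodes, $|\eta_j|^2$ has bounded average, and $\eta_j\xi_j^\top$ has average $V_K^\top\Sigma V_K\succeq\kappa^{-1}I$. By Hölder's inequality, $|\eta_j||\xi_j|$ has a bounded moment of order $4/3$.

The weak law of large numbers therefore holds uniformly over admissible models. With probability $1-o(1)$ as $n\to\infty$, all unit vectors $u$ satisfy
$$\frac1{n_0}\sum_{j\in S_0}(u\cdot\eta_j)(u\cdot\xi_j)\ge\frac1{2\kappa},\qquad\frac1{n_0}\sum_{j\in S_0}(u\cdot\xi_j)^2\le2 .$$
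Cauchy–Schwarz and Lemma 1 give $s_K(M)\ge c\sqrt{n_0}$. Likewise, $\Xi_S^\top\Xi_S/n=I+o(1)$ in probability.

*Step 5: conclusion.* For the final $\mathcal R$ we have $\Xi_{\mathcal R}M=(X_{\mathcal R}-W_{\mathcal R})\Pi$. Step 3 and (7) give $\|(I-\widehat U\widehat U^\top)\Xi_{\mathcal R}M\|_F\le(2\sqrt K+1)\tau$. By Step 4 and the choice of $k$,
$$\frac1n\|(I-\widehat U\widehat U^\top)\Xi_{\mathcal R}\|_F^2\le C_\delta\frac{s^2}n\le C_\delta\frac Nn\Big(\frac Nm\Big)^\omega .$$
The set $S\setminus\mathcal R$ has $(4K+5)n_0$ elements. By Cauchy–Schwarz and the fourth-moment bound, $\frac1n\sum_{S\setminus\mathcal R}|\xi_i|^2$ has mean at most $C\sqrt\delta$. So it is at most $C\delta^{1/4}$ with probability $1-\delta^{1/4}$.

Pad $\widehat U$ with zero rows, and write $\Xi_S/\sqrt n=\widehat UA+E$ with $\widehat U^\top E=0$. We have shown that
$$\|E\|_F^2\le C\delta^{1/4}+C_\delta(N/n)(N/m)^\omega .$$
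Also $\|E\|_F^2\le2K$ and $A^\top A=I+o(1)-E^\top E$. Hence $A$ is within $C\|E\|_F+o(1)$ of an orthogonal matrix, and (5) follows. ∎

### 5.3. Proof of Theorem 2

We use priors that are invariant under relabeling the nodes, so we may fix $S=\{1,\dots,n\}$. Let $\sigma_S'$ be $\sigma_S$ with its first entry flipped, and put
$$\Delta=(\sigma_S'\sigma_S'^\top-\sigma_S\sigma_S^\top)/N,\qquad\|\Delta\|_F\le3\sqrt n/N .$$
Given $\sigma_2,\dots,\sigma_n$, the label $\sigma_1$ is uniform up to $O(n/N)$. It therefore suffices to show that the data laws given $\sigma_S$ and $\sigma_S'$ are within $\varepsilon$ in TV. The pair $\{1,2\}$, and by symmetry every pair, then has error at least $1/2-\varepsilon$.

Let $k$ be the largest integer with $\zeta^k\le c_1\sqrt{N/n}$, for a small constant $c_1$. For $c$ small we have $k\ge1$, and we apply Lemma 2. For each prior we will couple the two conditional models so that
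$$\Gamma'_t-\Gamma_t=d_t\Delta\quad\text{for all }t\ge0 \tag{8}$$
with probability at least $1-\varepsilon/2$. On this event, Lemmas 2 and 3 give
$$\mathrm{TV}\le C\frac{\sqrt{mn}}N\Big(\frac\zeta R\Big)^k\le Cc_1\sqrt{\frac m{NR^{2k}}}\le\frac\varepsilon2 .$$
The last step uses $R^{2k}=\zeta^{2k/\omega}\asymp(N/n)^{1/\omega}$ and the bound on $m$. It remains to build the couplings.

*Part (a).* Draw a uniform balanced $\sigma$, and let $v_1=\mathbf 1/\sqrt N$ and $v_2=\sigma/\sqrt N$. Split $\{v_1,v_2\}^\perp$ uniformly at random into $\ell$ orthogonal subspaces, with projections $P_i$ and dimensions $N_i$ as equal as possible. Since $\ell\le C\log(N/n)$, we have $N_i\ge10n$. Set
$$H=\beta v_1v_1^\top+\mu v_2v_2^\top+\textstyle\sum_i\lambda_iP_i .$$
For large $\Theta$, the matrix
$$L=\Theta\big(I-v_1v_1^\top-(1-\varepsilon)v_2v_2^\top\big)-\textstyle\sum_i\lambda_iP_i$$
has zero row sums and negative off-diagonal entries. It is thus a Laplacian with lowest eigenvectors $v_1,v_2$, and $H$ is a polynomial in $L$ by interpolation.

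With $X_i=(P_i)_{SS}$,
$$\Gamma_t=\sum_ig_t(\lambda_i)X_i+g_t(\beta)\frac{\mathbf 1\mathbf 1^\top}N+g_t(\mu)\frac{\sigma_S\sigma_S^\top}N .$$
So (8) holds if $X_i'=X_i-\gamma_i\Delta$ for all $i$.

Let $A_0=I-(\mathbf 1\mathbf 1^\top+\sigma_S\sigma_S^\top)/N$, and let $A_u=A_0-u\Delta\succeq I/2$ for $u\in[0,1]$. Let $Q$ be a uniform $(N-2)\times n$ orthonormal frame, cut into blocks $Q_i$ of $N_i$ rows. Put $X_i^u=A_u^{1/2}Q_i^\top Q_iA_u^{1/2}$. For $u=0$ and $u=1$, these tuples have the laws of $(X_i)$ and $(X_i')$.

The tuple $(X_i^u)$ is matrix Dirichlet [18]. Its density on $\{X_i\succ0,\ \sum X_i=A_u\}$ is proportional to $\prod_i(\det X_i)^{(N_i-n-1)/2}$. Because $\sum\gamma_i=1$, the shifted tuples $(X_i^u+u\gamma_i\Delta)$ lie in one affine space for all $u$. Their density $p_u$ is continuously differentiable in $u$, with $\partial_u\log p_u=\mathbb EF-F$, where
$$F=\sum_i\frac{N_i-n-1}2\,\gamma_i\,\mathrm{Tr}\big((Q_i^\top Q_i)^{-1}A_u^{-1/2}\Delta A_u^{-1/2}\big).$$
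Hence $\mathrm{TV}(p_0,p_1)\le\sup_u\sqrt{\mathrm{Var}F}$.

The gradient of the $i$th trace with respect to $Q_i$ has norm at most $4s_n(Q_i)^{-3}\|\Delta\|_F$. Write $Q=G(G^\top G)^{-1/2}$ with $G$ standard Gaussian, so that $s_n(Q_i)\ge s_n(G_i)/\|G\|$. By [19, Prop. 10.4],
$$\mathbb P\big(s_n(G_i)^{-1}\ge Ct/\sqrt{N_i}\big)\le t^{-(N_i-n+1)}\qquad(t\ge1).$$
Together with $\mathbb E\|G\|^{12}\le CN^6$ and Cauchy–Schwarz, this gives $\mathbb E\,s_n(Q_i)^{-6}\le C\ell^3$. The Poincaré inequality on the rotation group [20] now yields
$$\mathrm{Var}F\le\frac CN\mathbb E\|\nabla F\|_F^2\le\frac CN\Big(\frac N\ell\Big)^2\ell^3\sum_i\gamma_i^2\,\|\Delta\|_F^2\le C\zeta^{2k}\frac nN\le Cc_1^2 .$$
For small $c_1$, a maximal coupling of $p_0$ and $p_1$ gives (8).

*Part (b).* Inside each community, form as many disjoint *units* as possible, each consisting of two $\ell$-cycles. On each cycle, let $H_0$ be $\frac{a+b}2I$ plus $\frac{b-a}4$ times the adjacency matrix; its eigenvalues are the $\lambda_i$. On the leftover nodes, let $H_0=bI$. Set
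$$H=H_0+(\beta-b)v_1v_1^\top+(\mu-b)v_2v_2^\top ,$$
and relabel the nodes at random. This $H$ has the required spectrum, nonnegative off-diagonal entries and row sums $\beta$. So $H=\beta I-L$ for a Laplacian $L$.

Let $P$ project onto the vectors that change sign when the two cycles of every unit are swapped. Then $HP=H_0P=PH_0$. With $Z$ a GOE matrix, take
$$\Sigma=(I-H^2)^{-1}+\tfrac\varepsilon6PZP .$$
We condition on $\|Z\|\le3$, which changes laws by $o(1)$ and ensures that $C_x=\Sigma-H\Sigma H$ is within $\varepsilon$ of $I$.

Under either labeling, the observed nodes lie in distinct units except with probability $O(n^2\ell/N)$. We identify these units across the two models. Then
$$\Gamma_t=g_t(H)_{SS}+\tfrac\varepsilon6(H_0^tPZP)_{SS},$$
and flipping $\sigma_1$ changes the first term by $(g_t(\mu)-g_t(b))\Delta$.

Define $q$ on the cycle spectrum by $q(\lambda_i)=\ell(\gamma_i-1_{i=\ell})/(1-\lambda_i^2)$, and note that $\lambda_\ell=b$. Let $E$ be the $N\times n$ matrix that selects $S$. Put $F=2PE$ and $G=q(H_0)F$. Then $E^\top F=I$, each $E^\top H_0^tF$ is a multiple of $I$, and
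$$E^\top H_0^tG=\rho_tI,\qquad\rho_t:=\textstyle\sum_i\gamma_ig_t(\lambda_i)-g_t(b).$$
The symmetric matrix $D=G\Delta F^\top+F\Delta G^\top-\rho_0F\Delta F^\top$ therefore satisfies $PDP=D$ and $(H_0^tD)_{SS}=\rho_t\Delta$. Taking $Z'=Z-6D/\varepsilon$ gives (8).

By Lemma 2, $\|G\|+|\rho_0|\le C\zeta^k$. The shift thus moves the GOE law by at most $C\sqrt N\|D\|_F/\varepsilon\le Cc_1/\varepsilon$ in TV, and the coupling exists for small $c_1$.

*Part (c).* Let $t_0$ be the largest lag. Repeat the proof of Lemma 2 with $k=t_0+3$, $J=t_0+2$, and $f$ replaced by the increasing affine map of $[a,b]$ onto $[-1,1]$. Then $e_t=0$ for $t\le t_0+2$, so $d_t=0$ for $t\le t_0$. Also $\ell\sum\gamma_i^2\le C^{t_0+1}$.

The coupling of part (a) now makes $\Gamma_0,\dots,\Gamma_{t_0}$ identical in the two models. It fails with probability at most $(C^{t_0+1}n/N)^{1/2}$, which is below $\varepsilon$ for small $c$. ∎

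### 5.4. Proof of Theorem 3

Here $\lesssim$ hides powers of $\log N$, and events hold with probability $1-o(1)$. We use the following facts about (2), which also hold when one node is removed.

- The top eigenvalue tends to $\mu$, and the squared overlap of its eigenvector with $\sigma/\sqrt N$ tends to $1-\theta^{-2}$ [21].
- By interlacing and eigenvalue rigidity [22], the other eigenvalues have modulus at most $r(1+N^{-1/2})$. Their distribution is within Kolmogorov distance $N^{-c}$ of the semicircle law on $[-r,r]$.

*Part (a).* The law of $H$ given $\sigma$ is invariant under rotations that fix $\sigma$. So, up to a common sign, $(\xi_1,\xi_2)$ converges in law to $\sqrt{1-\theta^{-2}}\,(\sigma_1,\sigma_2)+\mathcal N(0,\theta^{-2}I)$. The rule $\mathrm{sign}(\xi_i\xi_j)$ thus has limiting error $2p(1-p)$.

The model is admissible with $K=1$ for slightly enlarged spectral intervals. If the enlargement is small, its exponent $\omega'$ satisfies $(N/n)(N/m)^{\omega'}\le N^{-c}$.

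If $n>\log N$, use $\mathrm{sign}(\hat\xi_i\hat\xi_j)$, applying Theorem 1 with an accuracy that tends slowly to zero. If $n\le\log N$, compute (4) with $S_1=\{i\}$ and $S_0=\{j\}$. The second-moment estimates behind Steps 1 and 2 of Section 5.2 give
$$X=\frac{\phi(h_1)}{1-h_1^2}\,\xi_i\xi_j+O_P(s),\qquad s^2\le CN(N/m)^{\omega'}\to0,$$
and we use $\mathrm{sign}(X)$. Both rules agree with $\mathrm{sign}(\xi_i\xi_j)$ with probability $1-o(1)$. ∎

Part (b) needs a smoothness lemma, proved by the usual Malliavin integration by parts.

**Lemma 4.** *Let $g$ be standard Gaussian in dimension at most $N$, and let $F_j=g^\top A_jg+l_j^\top g$ for $0\le j\le J\lesssim1$. Suppose the $A_j$ are symmetric, $\|A_j\|\lesssim1$, $|l_j|\lesssim\sqrt N$, and $(\mathrm{Tr}A_iA_j)_{ij}\succeq\frac N2I$. Then $\mathrm{TV}(F,F+\tau)\lesssim|\tau|/\sqrt N+1/N$ for every $\tau\in\mathbb R^{J+1}$.*

*Proof.* Let $G_{ij}=\nabla F_i\cdot\nabla F_j$. Then $\mathbb EG\succeq2NI$ and $\mathrm{Var}\,G_{ij}\lesssim N$. Define the cutoff
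$$\chi=\min\{1,(2-2\|G-\mathbb EG\|_F/N)_+\},$$
so that $\mathbb E(1-\chi)\lesssim1/N$. Where $\chi>0$, we have $G\succeq NI$ and $|\nabla F_j|+|\nabla G_{ij}|\lesssim\sqrt N$.

The vector field $Y=\sum_j(\chi G^{-1}\tau)_j\nabla F_j$ therefore satisfies $Y\cdot\nabla F_i=\chi\tau_i$ and $|Y|+\|\nabla Y\|_F\lesssim|\tau|/\sqrt N$. For a smooth test function $\Phi$ with $|\Phi|\le1$,
$$\frac d{du}\mathbb E[\chi\,\Phi(F+u\tau)]=\mathbb E[\Phi(F+u\tau)\,(Y\cdot g-\mathrm{div}\,Y)].$$
Since $\mathbb E(Y\cdot g-\mathrm{div}\,Y)^2\le\mathbb E|Y|^2+\mathbb E\|\nabla Y\|_F^2$, integrating over $u\in[0,1]$ proves the claim. ∎

*Part (b).* Let node 1 be observed, and let $\sigma_-$ denote the labels of all other nodes. Write
$$H=\begin{pmatrix}h&u^\top\\u&H_-\end{pmatrix},\qquad u=\sigma_1\bar u+sg,\qquad\bar u=\frac{r\theta\,\sigma_-}{2N},\quad s=\frac r{2\sqrt N},$$
with $g$ standard Gaussian. We reveal $h$, $H_-$ and $\sigma_-$, which are independent of $\sigma_1$. It suffices to show that the data laws for $\sigma_1=\pm1$ are then within $o(1)$ in TV.

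*Step 1: preparation.* Let $(\mu',v)$ be the top eigenpair of $H_-$, and let $E$ select the other observed nodes. For $j\le J=\lceil C_0\log N\rceil$, with $C_0$ large, put $P_j=U_j(H_-/r)(I-vv^\top)$. Then $\|P_j\|\lesssim1$, and for $i,j\le J$,
$$\big|\tfrac1N\mathrm{Tr}P_iP_j-1_{i=j}\big|+\|E^\top P_iP_jE-1_{i=j}I\|\le N^{-c}, \tag{9}$$
$$|E^\top P_j\bar u|+|E^\top vv^\top\bar u|\lesssim\sqrt n/N. \tag{10}$$
The trace bound holds because the $U_j$ are orthonormal for the semicircle law. For the other bounds, rotation invariance lets us replace $E$ by a uniform frame $Q$ in $\sigma_-^\perp$, up to an error of norm $O(\sqrt{n/N})$. For a fixed symmetric $A$ and unit vector $w$, concentration on the sphere and a net argument [15] give, with probability $1-1/N$,
$$\|Q^\top AQ-\tfrac{\mathrm{Tr}A}NI\|\lesssim\|A\|\sqrt{n/N},\qquad|Q^\top w|\lesssim\sqrt{n/N}.$$
Since $n\le N^{1-\varepsilon}$ and $|\bar u|\lesssim N^{-1/2}$, (9) and (10) follow.

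Fix $\rho\in(\mu,1)$ and $\varepsilon'\in(0,\varepsilon/2)$, and put $\Lambda=(N/n)^{1/2}N^{-\varepsilon'}$. Apply Lemma 2 to the interval $[-r/\rho,r/\rho]$ and the point $\mu'/\rho$, with $\zeta^k\asymp\Lambda$. Let $\omega'$ be the corresponding exponent. After rescaling, the identity $\lambda^t=g_t-g_{t+2}$ gives a signed measure $\nu$ on $[-r,r]$, of total variation $\lesssim\Lambda$, with
$$e_t:=\mu'^t-\int\lambda^td\nu,\qquad|e_t|\lesssim\rho^t\Lambda^{1-1/\omega'}.$$
Let $\nu_j=\int U_j(\lambda/r)\,d\nu$, so that $|\nu_j|\lesssim\Lambda$.

*Step 2: matching the linear forms.* By (9), the columns of $P_0E,\dots,P_JE$ have Gram matrix at least $I/2$. By (10), their span contains a vector $u_0\perp v$ with
$$E^\top P_ju_0=2E^\top P_j\bar u+2\nu_jE^\top vv^\top\bar u\quad(j\le J),\qquad|u_0|\lesssim\Lambda\sqrt n/N .$$
In particular, $|u_0|=o(s)$. Put $d=u_0-2\bar u$. If $u$ has the law for $\sigma_1=1$, then $u+d$ is within $o(1)$ in TV of the law for $\sigma_1=-1$. Expanding $\lambda^t$ in the $U_j(\lambda/r)$ gives
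$$E^\top H_-^td=-2e_t\,E^\top vv^\top\bar u\qquad(t\le J). \tag{11}$$

*Step 3: matching the quadratic forms.* Let $\mathcal K$ be the span of $v$, the vectors $P_jd$ and the columns of the $P_jE$. Its dimension is $\lesssim n$. Condition on the projection of $g$ onto $\mathcal K$, which has norm at most $\sqrt N$. With $q_j(u)=u^\top P_ju$, this fixes
$$\varkappa=(v^\top(u+d))^2-(v^\top u)^2,\qquad\tau_j=q_j(u+d)-q_j(u)+\nu_j\varkappa .$$
Since $|d|\lesssim N^{-1/2}$, Gaussian tail bounds give $|\varkappa|\lesssim1/N$ and $|\tau|\lesssim\Lambda/N$.

Up to additive constants, the $q_j(u)/s^2$ are quadratic functions of the remaining Gaussian vector, of the form in Lemma 4. The hypotheses hold by (9), because compressing to $\mathcal K^\perp$ changes each $\mathrm{Tr}P_iP_j$ by $\lesssim n$. Hence
$$\mathrm{TV}(q(u),\,q(u)-\tau)\lesssim\Lambda/\sqrt N\le N^{-\varepsilon'}.$$
We can thus couple $u$ with a copy $\tilde u$ that has the same projection onto $\mathcal K$ and satisfies $q(\tilde u)=q(u)-\tau$ with probability $1-o(1)$.

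Put $u'=\tilde u+d$. Its law is within $o(1)$ of the law for $\sigma_1=-1$, and $q_j(u')=q_j(u)-\nu_j\varkappa$. For $t\le J$ it follows that
$$u'^\top H_-^tu'-u^\top H_-^tu=e_t\varkappa,\qquad E^\top H_-^t(u'-u)=E^\top H_-^td .$$
By (10) and (11), both differences have norm $\lesssim\rho^t\epsilon_N$, where
$$\epsilon_N:=\Lambda^{1-1/\omega'}\sqrt n/N .$$
For $t>J$ the same bound holds if $C_0$ is large, because $|u|,|u'|\le C$ and $\|H_-\|\le(\mu+\rho)/2$.

*Step 4: conclusion.* Let $|z|=(1+\rho)/2$ and $G=(z-H_-)^{-1}=\sum_tz^{-t-1}H_-^t$. By Step 3, replacing $u$ with $u'$ changes $E^\top Gu$ and $u^\top Gu$ by $\lesssim\epsilon_N$. The Schur complement formula gives
$$[(z-H)^{-1}]_{SS}=\begin{pmatrix}0&0\\0&E^\top GE\end{pmatrix}+\frac1{z-h-u^\top Gu}\begin{pmatrix}1\\E^\top Gu\end{pmatrix}\begin{pmatrix}1\\E^\top Gu\end{pmatrix}^{\!\top}.$$
Both versions of $H$ have norm at most $\rho$, so every factor here is bounded. This block therefore changes by $\lesssim\epsilon_N$ in Frobenius norm.

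Since $\Gamma_t=\frac1{2\pi i}\oint g_t(z)[(z-H)^{-1}]_{SS}\,dz$, we get $\sum_t\|\Gamma_t-\Gamma_t'\|_F^2\lesssim\epsilon_N^2$. On the coupling event, Lemma 3 gives
$$\mathrm{TV}^2\lesssim m\epsilon_N^2\le N^{-\varepsilon+|1/\omega-1/\omega'|+2\varepsilon'/\omega'}.$$
The exponent is negative when $\rho$ is close to one and $\varepsilon'$ is small. The two data laws are thus within $o(1)$ in TV. ∎
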